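# Learning Theory for Neural Bilevel Optimization: A Phase Transition in the Feature-Learning Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inner problem of a bilevel program is a kernel method, the value function and its gradient can be learned at the parametric rate. Much less is known when the inner model learns its own features. We determine the minimax rates, up to logarithmic factors, when the inner model is an infinitely wide two-layer network with a weight penalty and entropic regularization at temperature $\tau\ge0$. With $n$ inner samples, there is a *phase transition* at $\tau\approx n^{-1/2}$. Above it, the value function can be learned at rate $n^{-1/2}$, with a constant independent of $\tau$ and of the input dimension, and its gradient at rate $1/(\tau\sqrt n)$. Below it, the optimal rate for the value function jumps to $n^{-1/4}$, already for ReLU networks, and the gradient cannot be learned. The usual plug-in estimator is suboptimal. Above the transition, the optimal rates are attained by giving the inner samples three fixed *complex* weights.

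## 1 Introduction

In bilevel optimization, an *outer* parameter is judged by the performance of a model that an *inner* problem fits to data. Hyperparameter selection and instrumental variable regression are standard examples. The basic statistical question is how well a finite sample determines the resulting value function and its gradient. Early answers concern finite-dimensional inner variables [4]. Building on the functional formulation of [22], El Khoury, Pauwels, Vaiter and Arbel [11] treated inner problems over a reproducing kernel Hilbert space (RKHS). For a fixed regularization parameter, they proved uniform bounds of order $1/\sqrt n+1/\sqrt m$ on both quantities, given $n$ inner and $m$ outer samples.

A main motivation for that work is to understand neural inner models. Its sequel [12] covers least squares in the neural tangent kernel regime, where the features stay essentially fixed. Parametric rates have also been obtained when the inner solution is a conditional expectation [13]. For networks that learn their features, there are single-level generalization bounds [1], and Chen et al. [9] prove convergence and a risk bound for a penalized form of two-stage least squares. These results leave open whether the uniform parametric rate of the kernel case survives feature learning.

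We answer this question for *mean-field networks* [2, 10, 18]. Such a network is an average $h_\mu=\int\phi_w\,d\mu(w)$ of neurons $\phi_w$, and training selects the distribution $\mu$ of their weights. We study *Neural Bilevel Optimization*:

$$\min_{\omega\in\Omega}\mathcal F(\omega):=L_{out}(\omega,h_{\mu^\star_\omega})\quad\text{s.t.}\quad\mu^\star_\omega\in\arg\min_\mu L_{in}(\omega,\mu).\tag{NBO}$$

The inner objective contains a weight penalty and an entropy term with coefficient $\tau$. This temperature represents the noise level in gradient training, and $\tau=0$ gives the convex neural networks of [2].

**Contributions.** Suppose that $m=n$ and that the outer input law has a bounded density with respect to the inner one. We prove that the minimax uniform errors are, up to logarithmic factors:

| Temperature | Value function | Gradient |
|---|---|---|
| $\tau\gg n^{-1/2}$ | $n^{-1/2}$ | $1/(\tau\sqrt n)$ |
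| $\tau\ll n^{-1/2}$ | $n^{-1/4}$ | not learnable |

The upper bounds hold for general analytic losses and have no dependence on the input dimension beyond the entropy of a single neuron. At fixed $\tau$, they extend the rate of [11] to feature learning. The value exponent is discontinuous at the transition, and the plug-in estimator misses the parametric rate when $n^{-1/2}\ll\tau\ll n^{-1/3}$. We close this gap with an estimator based on complex sample weights, which is new to our knowledge. We also derive a stationarity guarantee for projected gradient descent.

**Organization of the paper.** Section 2 describes (NBO) and its gradient. Section 3 introduces the estimators. Section 4 states the main bounds, outlines their proof and applies them to gradient methods. The appendices contain the complete proofs.

## 2 Neural bilevel optimization

### 2.1 Problem formulation

Let $\mathcal X$, $\mathcal Y$ and $W$ be compact metric spaces of inputs, targets and neuron weights. Let $\pi$ be a probability measure on $W$, $V$ a continuous penalty on $W$, and $\tau\in[0,1]$. Given distributions $\mathbb P$ and $\mathbb Q$ of $z=(x,y)$, set

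$$L_{out}(\omega,h)=\mathbb E_{\mathbb Q}[\ell_{out}(\omega,h(x),y)],$$

$$L_{in}(\omega,\mu)=\mathbb E_{\mathbb P}[\ell_{in}(\omega,h_\mu(x),y)]+\int V\,d\mu+\tau\,\mathrm{KL}(\mu\|\pi).$$

Here $\mu$ ranges over probability measures on $W$, and the last term is omitted when $\tau=0$.

**Assumptions.** We use constants $A,B\ge1$ and $r,\alpha\in(0,1]$.

- **(A)** (Neurons.) The map $(x,w)\mapsto\phi_w(x)\in[-1,1]$ is continuous. For every probability measure $\rho$ on $\mathcal X$ and every $\epsilon\in(0,1]$, the family $\{\phi_w\}$ has an $\epsilon$-net in $L^2(\rho)$ of cardinality at most $\exp(A^2/\epsilon^2)$.
- **(B)** (Analytic losses.) The set $\Omega\subset\mathbb R^d$ is compact, convex and contained in the ball of radius $B$. Both losses extend to all complex $(\omega,v)$ with $\operatorname{dist}(\omega,\Omega)<r$ and $\operatorname{dist}(v,[-1,1])<r$. The extensions are holomorphic in $(\omega,v)$, continuous in $(\omega,v,y)$, and bounded by $B$.
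- **(C)** (Convexity.) $\partial_v^2\ell_{in}\ge\alpha$ on $\Omega\times[-1,1]\times\mathcal Y$.

We measure distribution shift by

$$\Gamma=\min\{\|d\mathbb Q_X/d\mathbb P_X\|_\infty,\ 1/\tau\}^{1/2},$$

where the first entry is infinite if there is no density. For $\tau>0$, this is finite for every $\mathbb P$ and $\mathbb Q$. For $\tau=0$, we assume that it is finite. Throughout, $c$ and $C$ denote positive constants that depend only on $(\alpha,r,B)$.

An inner minimizer exists by weak compactness. By first-order optimality, it also minimizes the objective in which the data term is replaced by its linearization at $\mu^\star_\omega$. Writing $h^\star_\omega=h_{\mu^\star_\omega}$, it follows that

$$L_{in}(\omega,\mu)-L_{in}(\omega,\mu^\star_\omega)\ge\frac\alpha2\|h_\mu-h^\star_\omega\|^2_{L^2(\mathbb P)}+\tau\,\mathrm{KL}(\mu\|\mu^\star_\omega).\tag{1}$$

In particular, $\mathcal F$ is well defined.

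*Remark 2.1 (Finite width).* Consider networks with $k$ neurons. Let their joint law minimize the expected penalized loss plus $\frac\tau k\mathrm{KL}(\cdot\|\pi^{\otimes k})$. The product law $(\mu^\star_\omega)^{\otimes k}$ has objective at most $L_{in}(\omega,\mu^\star_\omega)+C/k$. It also minimizes the linearized objective, with value $L_{in}(\omega,\mu^\star_\omega)$. Strong convexity then gives $\mathbb E\|h-h^\star_\omega\|_{L^2(\mathbb P)}^2\le C/k$, as in [19]. Under a bounded density ratio, our results on values therefore transfer to width $k$ with an additional error $O(k^{-1/2})$.

### 2.2 Examples of (NBO) in machine learning

**Networks.** Take $\phi_w(x)=w_0\,\sigma(\langle\bar w,x\rangle)$, where $w_0=\pm1$ and $\sigma$ is ReLU or $\tanh$. If $\|x\|_2\le1$ and $\|\bar w\|_2\le1$, Sudakov's inequality [24] gives (A) with an absolute constant. If $x\in[-1,1]^p$ and $\|\bar w\|_1\le1$, it gives $A^2=O(\log 2p)$. A neuron may also be a norm-bounded deep network [3], in which case $h_\mu$ is a jointly trained ensemble.

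**Tasks.** Assumptions (B) and (C) hold for the squared and logistic losses. They cover both applications in [11]. The first is the selection of a data-fitting weight $\omega$ in a compact subinterval of $(0,\infty)$. The second is instrumental variable regression, provided that the structural function is analytic in $\omega$, for instance linear.

### 2.3 Implicit differentiation with a learned kernel

Let $\tau>0$. For a continuous *potential* $U$ on $W$, define

$$\mu_U=\frac{e^{U-V/\tau}\,\pi}{\int e^{U-V/\tau}\,d\pi},\qquad h_U=h_{\mu_U}.$$

The optimality condition says that $\mu^\star_\omega=\mu_U$, where $U$ solves the following equation with $M=\mathbb P$:

$$\tau U(w)+\int\partial_v\ell_{in}(\omega,h_U(x),y)\,\phi_w(x)\,dM(x,y)=0\qquad(w\in W).\tag{2}$$

**Proposition 2.2 (Expression of the gradient).** *Assume (A)–(C) and $\tau>0$. Let $K_\omega(x,x')=\operatorname{Cov}_{w\sim\mu^\star_\omega}(\phi_w(x),\phi_w(x'))$. Then $\mathcal F$ extends analytically around $\Omega$, and*

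$$\nabla\mathcal F(\omega)=\mathbb E_{\mathbb Q}[\partial_\omega\ell_{out}]+\mathbb E_{\mathbb P}[\partial^2_{\omega,v}\ell_{in}\,a_\omega(x)],$$

*where $a_\omega$ is the unique continuous solution of*

$$\tau a+\mathbb E_{\mathbb P}[\partial_v^2\ell_{in}\,a(x)K_\omega(x,\cdot)]+\mathbb E_{\mathbb Q}[\partial_v\ell_{out}\,K_\omega(x,\cdot)]=0.$$

*All loss derivatives are evaluated at $(\omega,h^\star_\omega(x),y)$.*

This is the formula of [11] with regularization parameter $\tau$. The difference is that the kernel now depends on the unknown distribution.

## 3 Finite-sample approximation of (NBO)

We observe independent samples of sizes $n,m\ge3$ from $\mathbb P$ and $\mathbb Q$. For a confidence level $\delta\in(0,1)$, write

$$\Lambda=d\log(nm)+\log(1/\delta),\qquad\varepsilon_n=\frac{A\log n+\sqrt\Lambda}{\sqrt n},$$

and define $\varepsilon_m$ in the same way.

### 3.1 The plug-in estimator and its bias

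Let $\widehat{\mathcal F}^{\rm pl}$ be the value function obtained by replacing both distributions with empirical measures, using any inner minimizer.

**Proposition 3.1.** *Under (A)–(C), for every $\tau\in[0,1]$, with probability at least $1-\delta$,*

$$\sup_\Omega|\widehat{\mathcal F}^{\rm pl}-\mathcal F|\le C(\Gamma\sqrt{\varepsilon_n}+\varepsilon_m).$$

**Proposition 3.2.** *Fix $\gamma\in(1/3,1/2)$, and let $\tau=n^{-\gamma}$ and $m=n$. There are problems with $\Gamma=1$, $A^2=O(\log n)$ and absolute $(\alpha,r,B)$ for which, with probability tending to one,*

$$\sup_\Omega|\widehat{\mathcal F}^{\rm pl}-\mathcal F|\ge c\,n^{-1+3\gamma/2}\gg n^{-1/2}.$$

The bias comes from feature learning. Sampling noise perturbs the potential by about $1/(\tau\sqrt n)$. Since the exponential is convex, training then systematically favors neurons with a noisier potential.

### 3.2 An estimator with complex weights

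Let $q_1,q_2,q_3$ be the roots of $6q^3-6q^2+3q-1$. Numerically, $q_1\approx0.627$ and $q_{2,3}\approx0.187\pm0.481\,i$. Newton's identities give

$$\sum_jq_j=1,\qquad\sum_jq_j^2=\sum_jq_j^3=0.\tag{3}$$

Discarding at most two points, write $n=3N$ and arrange the inner sample in triples $(z_{t,1},z_{t,2},z_{t,3})$. Define

$$\widetilde{\mathbb P}=\frac1N\sum_{t=1}^N\sum_{j=1}^3q_j\,\delta_{z_{t,j}}.$$

Let $\mathcal T$ be the set of continuous $U:W\to\mathbb C$ with $\|\operatorname{Im}U\|_\infty<\kappa$. The constant $\kappa$ is fixed in Appendix A and depends only on $(\alpha,r,B)$. If (2) with $M=\widetilde{\mathbb P}$ has exactly one solution $U\in\mathcal T$, put $\tilde h_\omega=h_U$ and

$$\widehat{\mathcal F}(\omega)=\operatorname{Re}\frac1m\sum_{j=1}^m\ell_{out}(\omega,\tilde h_\omega(\tilde x_j),\tilde y_j),\tag{4}$$

where $(\tilde x_j,\tilde y_j)$ are the outer samples. Otherwise, put $\widehat{\mathcal F}(\omega)=0$. Equation (2) reduces here to a system in the $n$ predictions at the inner samples.

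**Relation to bias reduction.** Imaginary Gaussian noise is a classical way to cancel Gaussian measurement error of known variance [20, 23]. Conditions such as (3) also occur in numerical integrators with complex time steps [7]. Our weights require no knowledge of the sampling noise.

**Non-applicability of existing results.** Higher-order bias reduction for smooth functionals [8, 15] requires derivative bounds on a ball containing the sampling error. The radius available here is $\tau^{3/2}$ (Lemma A.2), which is smaller than $n^{-1/2}$ once $\tau\ll n^{-1/3}$. The orthogonal score of [13] relies on the inner solution being a conditional expectation, which fails for a regularized network.

## 4 Generalization bounds for (NBO)

### 4.1 Upper and lower bounds

**Theorem 4.1 (Above the critical temperature).** *Assume (A)–(C). There is $C_0=C_0(\alpha,r,B)$ such that the following holds whenever $C_0\varepsilon_n\le\tau\le1$. With probability at least $1-\delta$, the function $\tilde h_\omega$ is defined for every $\omega\in\Omega$, the estimator $\widehat{\mathcal F}$ is analytic, and*

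$$\sup_\Omega|\widehat{\mathcal F}-\mathcal F|\le C\left(\Gamma\sqrt{\frac\Lambda n}+\sqrt{\frac\Lambda m}\right),$$

$$\sup_\Omega\|\nabla\widehat{\mathcal F}-\nabla\mathcal F\|\le C\left(\frac\Gamma\tau\sqrt{\frac\Lambda n}+\Gamma\sqrt{\frac\Lambda m}+\frac\Lambda{m\sqrt\tau}\right)=:\mathcal E.$$

Under a bounded density ratio, neither $\tau$ nor $A$ affects the first bound. They only determine when it applies.

The next theorem shows that the dependence on $n$ and $\tau$ is optimal, including the threshold. It applies to every procedure, even one that knows everything except $\mathbb P$. Each stated bound holds with probability at least $1/3$ for some $\mathbb P$.

**Theorem 4.2 (Lower bounds).** *Let $n$ exceed an absolute constant. The following hold with $d=1$, $\mathbb P_X=\mathbb Q_X$, a squared inner loss, $A^2=O(\log n)$ and absolute $(\alpha,r,B)$.*

*(i) Consider ReLU neurons with $\|\bar w\|_1\le1$ on $[-1,1]^p$, where $p$ is the smallest odd integer with $p\ge5\sqrt n$. Let $V(w)=\lambda\|\bar w\|_1$ with $\lambda\in[0,1]$. Let $\pi$ give mass at least $1/(4p)$ to each coordinate neuron $(1,\pm e_j)$. If $0\le\tau\le c\,n^{-1/2}\log^{-5}n$, then every estimator $\check{\mathcal F}$ and every output $\hat\omega$ suffer*

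$$\sup_\Omega|\check{\mathcal F}-\mathcal F|\ge\frac{c\,n^{-1/4}}{\log^2n},\qquad\mathcal F(\hat\omega)-\min_\Omega\mathcal F\ge\frac{c\,n^{-1/4}}{\log^2n}.$$

*(ii) For $0<\tau\le1/8$, there is a model with two neurons in which $\mathcal F'$ has a zero in $\Omega$, and every output suffers*

$$|\mathcal F'(\hat\omega)|\ge c\min\{1,\ 1/(\tau\sqrt n)\}.$$

*The same bound holds for the uniform error of any gradient estimator. Any value estimator has uniform error at least $c\min\{\tau,n^{-1/2}\}$.*

Theorem 4.1 also applies to the ReLU model in (i). Together with Proposition 3.1, these theorems establish the table in Section 1.

### 4.2 General proof strategy for Theorem 4.1

**Step 1: convexity survives a small imaginary part.** On $\mathcal T$, the linearization of (2) remains coercive. Solutions are therefore unique, and they depend holomorphically on $M$ within a radius of order $\tau^{3/2}$.

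**Step 2: a random walk from $\mathbb P$ to $\widetilde{\mathbb P}$.** We add the centered triples one at a time. Each increment has size $O(1/n)$, well within that radius, and its first three moments vanish by (3). Holomorphic functions of the solution are thus martingales up to a small drift. This is a discrete version of the conformal martingales of [14].

**Step 3: the solution stays in $\mathcal T$.** Martingale concentration and chaining show that the potential moves by $O(\varepsilon_n/\tau)$ over the whole walk. The walk can therefore be completed when $\tau\ge C_0\varepsilon_n$. The same concentration bound controls the outer value, and Cauchy's estimate controls its gradient.

### 4.3 Application to bilevel gradient methods

Consider the iteration $\omega_{i+1}=\Pi_\Omega(\omega_i-\eta\nabla\widehat{\mathcal F}(\omega_i))$ from $\omega_0\in\Omega$, where $\Pi_\Omega$ is the Euclidean projection. We measure population stationarity by $G_\eta(\omega)=\eta^{-1}(\omega-\Pi_\Omega(\omega-\eta\nabla\mathcal F(\omega)))$.

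**Corollary 4.3.** *Take $\eta=c\tau/\Gamma$. On the event of Theorem 4.1, for every $t\ge1$,*

$$\min_{i<t}\|G_\eta(\omega_i)\|\le C\left(\mathcal E+\sqrt{\Gamma/(\tau t)}\right).$$

## 5 Conclusion and perspectives

**Summary.** The parametric rate of kernel bilevel optimization survives feature learning down to temperature $n^{-1/2}$ and fails abruptly below it. The two sample sizes also cease to play equal roles. At zero temperature, about $\sqrt n$ outer samples already suffice for the optimal worst-case rate.

**Limitations and future work.** Our results are statistical, and we do not show that (2) can be solved in polynomial time. Theorem 4.1 requires analytic losses, although the activation may be nonsmooth. A polylogarithmic window around the critical temperature remains unresolved. Finally, the $n^{-1/4}$ lower bound uses a growing input dimension, and the exponent in a fixed dimension may be better.

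# Appendices

**Roadmap.** Appendix A studies (2) for complex measures. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Notations.** We write $M[f]=\int f\,dM$, and $M[g\phi]$ for the function $w\mapsto M[g\phi_w]$. The space $C(W)$ consists of continuous complex functions. We abbreviate $\ell=\ell_{in}$ and use primes for derivatives in $v$. Thus $\ell'(h)$ is the function $z\mapsto\partial_v\ell_{in}(\omega,h(x),y)$. The derivative in $\omega$ along a unit vector $e$ is $\partial_e$. The $L^2(\mathbb D)$ norm is $\|\cdot\|_{\mathbb D}$, and $\|\mu\|_{TV}=|\mu|(W)$.

Besides textbook inequalities [24], we use three results.

- *Freedman [5].* A real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, satisfies $\max_t|S_t|\le\sqrt{2vs}+bs$ with probability at least $1-2e^{-s}$.
- *Pinelis [21].* A Hilbert-valued martingale started at zero, with $N$ increments of norm at most $b$, satisfies $\max_t\|S_t\|\le b\sqrt{2Ns}$ with probability at least $1-2e^{-s}$.
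- *Maurer [17].* For $L$-Lipschitz maps $f_i:\mathbb R^k\to\mathbb R$, independent random signs $\xi_i$, and any class of $\mathbb R^k$-valued functions $g$,
$$\mathbb E\sup_g\sum_i\xi_if_i(g(x_i))\le\sqrt2L\sum_{l\le k}\mathbb E\sup_g\sum_i\xi_ig_l(x_i).$$

## A The Inner Equation for Complex Measures

Fix $\kappa\le\min\{r/6,1/20\}$ so that $\operatorname{Re}\ell''\ge\alpha/2$ whenever $\operatorname{dist}(\omega,\Omega)\le\kappa$ and $\operatorname{dist}(v,[-1,1])\le3\kappa$. By Cauchy's estimates, $\kappa$ can be chosen in terms of $(\alpha,r,B)$. On this region, all loss derivatives of order at most three along unit directions are bounded by $C$.

Let $\mathcal M$ be the convex set of complex measures on $W$ within total variation distance $3\kappa$ of a probability measure. For $U\in\mathcal T$,

$$\mu_U=\varrho\,\mu_{\operatorname{Re}U},\qquad\varrho=\frac{e^{i\operatorname{Im}U}}{\mu_{\operatorname{Re}U}[e^{i\operatorname{Im}U}]},\qquad|\varrho-1|\le\frac{2\kappa}{1-\kappa}\le3\kappa.$$

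Hence $\mu_U\in\mathcal M$, and the left side of (2) is holomorphic in $U\in\mathcal T$.

Let $\mathcal G$ consist of the functions

$$\ell(h_\mu),\qquad\ell'(h_\mu)\phi_w,\qquad\partial_e\ell'(h_\mu)\phi_w,\qquad\ell''(h_\mu)\phi_w\phi_{w'},$$

where $\mu\in\mathcal M$, $w,w'\in W$, $\operatorname{dist}(\omega,\Omega)\le\kappa$, and $e\in\mathbb C^d$ is a unit vector. Put $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu[g]|$.

For complex measures $\mu$ on $W$ and $G\in C(W)$, define

$$\|\mu\|_\tau^2=\|h_\mu\|_{\mathbb P}^2+\tau\|\mu\|_{TV}^2,\qquad\|G\|_*=\sup_{\|\mu\|_\tau\le1}|\mu[G]|.$$

Set $\Gamma_{\mathbb P}=1$ and $\Gamma_{\mathbb Q}=\Gamma$. For $\mathbb D\in\{\mathbb P,\mathbb Q\}$, the definitions give

$$\|h_\mu\|_{\mathbb D}\le\Gamma_{\mathbb D}\|\mu\|_\tau,\qquad\|\mathbb D[g\phi]\|_*\le\Gamma_{\mathbb D}\|g\|_{\mathbb D},\qquad\frac{\|G\|_\infty}{\sqrt2}\le\|G\|_*\le\frac{\|G\|_\infty}{\sqrt\tau}.\tag{5}$$

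At $U\in\mathcal T$, the derivatives of $\mu_U$, $h_U$ and the left side of (2) in a direction $u$ are

$$\dot\mu_u=(u-\mu_U[u])\mu_U,\qquad\dot h_u=h_{\dot\mu_u},\qquad\mathcal Au=\tau u+M[\ell''(h_U)\dot h_u\phi].$$

**Lemma A.1 (Coercivity and uniqueness).** *Suppose that $\tau>0$, $\operatorname{dist}(\omega,\Omega)\le\kappa$ and $\|M-\mathbb P\|_{\mathcal G}\le\tau/4$. At every $U\in\mathcal T$, the operator $\mathcal A$ is invertible on $C(W)$, and for all $u,u'\in C(W)$,*

$$\|\dot\mu_u\|_\tau+\tau\|u\|_\infty\le C\|\mathcal Au\|_*,\qquad\dot\mu_u[\mathcal Au']=\dot\mu_{u'}[\mathcal Au].\tag{6}$$

*Moreover, (2) has at most one solution in $\mathcal T$.*

*Proof.* Put $\tilde u=u-\mu_U[u]$. Since $\dot\mu_u$ has zero mass, the Cauchy–Schwarz inequality gives

$$\operatorname{Re}\overline{\dot\mu_u}[u]=\mu_{\operatorname{Re}U}\big[|\tilde u|^2\operatorname{Re}\varrho\big]\ge\frac{1-3\kappa}{(1+3\kappa)^2}\|\dot\mu_u\|_{TV}^2\ge\frac12\|\dot\mu_u\|_{TV}^2.\tag{7}$$

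For $\mu\in\mathcal M$ and any complex measure $\nu$ on $W$, write $|h_\nu|^2=\iint\phi_w\phi_{w'}\,d\nu\,d\bar\nu$. The assumption on $M$ then gives

$$\operatorname{Re}M[\ell''(h_\mu)|h_\nu|^2]\ge\frac\alpha2\|h_\nu\|_{\mathbb P}^2-\frac\tau4\|\nu\|_{TV}^2.\tag{8}$$

Combining (7) and (8), we get $\operatorname{Re}\overline{\dot\mu_u}[\mathcal Au]\ge c\|\dot\mu_u\|_\tau^2$. Hence $\|\dot\mu_u\|_\tau\le C\|\mathcal Au\|_*$. The definition of $\mathcal A$ now yields

$$\tau\|u\|_\infty\le\|\mathcal Au\|_\infty+C\|\dot h_u\|_{\mathbb P}+\frac\tau4\|\dot\mu_u\|_{TV}\le C\|\mathcal Au\|_*.$$

Thus $\mathcal A$ is injective. The operator $\mathcal A-\tau\,\mathrm{Id}$ is compact by the Arzelà–Ascoli theorem, so the Fredholm alternative gives invertibility. Both sides of the identity in (6) equal $\tau\mu_U[\tilde u\tilde u']+M[\ell''(h_U)\dot h_u\dot h_{u'}]$.

Finally, let $U,U'\in\mathcal T$ be solutions, and put $\nu=\mu_U-\mu_{U'}$. Subtract their equations and integrate against $\bar\nu$:

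$$\tau\,\bar\nu[U-U']+M\big[(\ell'(h_U)-\ell'(h_{U'}))\overline{h_\nu}\big]=0.$$

Integrating (7) along the segment from $U'$ to $U$, and using Jensen's inequality, shows that the first term has real part at least $\frac\tau2\|\nu\|_{TV}^2$. Integrating (8) along the segment from $\mu_{U'}$ to $\mu_U$ shows that the second has real part at least $-\frac\tau4\|\nu\|_{TV}^2$. Hence $\nu=0$, and (2) gives $U=U'$. ∎

**Lemma A.2 (Local continuation).** *Let $U^0$ solve (2) for $(\omega,M)$, where*

$$\|\operatorname{Im}U^0\|_\infty\le\kappa/2,\qquad\operatorname{dist}(\omega,\Omega)\le\kappa/2,\qquad\|M-\mathbb P\|_{\mathcal G}\le\tau/8.$$

*(a) If $\|\Delta\|_{TV}\le3$, there is a solution $U(\zeta)\in\mathcal T$ for $(\omega,M+\zeta\Delta)$ that is holomorphic on $|\zeta|<c\tau^{3/2}$. It satisfies $\|\partial_\zeta\mu_U\|_\tau+\tau\|\partial_\zeta U\|_\infty\le C\tau^{-1/2}$.*

*(b) For a unit vector $e\in\mathbb C^d$, there is a solution $U(\zeta)\in\mathcal T$ for $(\omega+\zeta e,M)$ that is holomorphic on $|\zeta|<c\tau$. It satisfies $\|\partial_\zeta\mu_U\|_\tau+\tau\|\partial_\zeta U\|_\infty\le C$.*

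*Proof.* Let $\Psi(\zeta,U)$ be the left side of the perturbed equation. Lemma A.1 applies when $|\zeta|<c\tau$ and $\|U-U^0\|_\infty<\kappa/2$. On this set, the vector field $-\mathcal A^{-1}\partial_\zeta\Psi$ is holomorphic.

In case (a), $\partial_\zeta\Psi=\Delta[\ell'(h_U)\phi]$, so $\|\partial_\zeta\Psi\|_*\le C\tau^{-1/2}$ by (5). In case (b), $\partial_\zeta\Psi=M[\partial_e\ell'(h_U)\phi]$. Splitting $M=\mathbb P+(M-\mathbb P)$ gives $\|\partial_\zeta\Psi\|_*\le C+\sqrt\tau/8$.

By (6), the vector field has supremum norm at most $C\tau^{-3/2}$ in case (a) and $C\tau^{-1}$ in case (b). Cauchy's existence theorem for holomorphic differential equations gives an integral curve from $U^0$ on the stated disc. Along this curve, $\Psi$ is constant and hence zero. The derivative bounds follow from (6). ∎

*Proof of Proposition 2.2.* Lemma A.2(b), with $M=\mathbb P$, gives a locally bounded solution near $\Omega$ that is holomorphic on complex lines, hence holomorphic. Its derivative solves $\mathcal A\,\partial_eU=-\mathbb P[\partial_e\ell'\phi]$. Let $\mathcal Au=-\mathbb Q[\ell_{out}'\phi]$ and $a_\omega=\dot h_u$. The symmetry in (6) gives

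$$\mathbb Q[\ell'_{out}\,\partial_eh^\star_\omega]=\mathbb P[\partial_e\ell'\,a_\omega].$$

The chain rule gives the gradient formula. Applying the linear map $u\mapsto\dot h_u$ to the equation for $u$ gives the equation for $a_\omega$.

For uniqueness, let $a$ solve the homogeneous equation. Then $u=-\mathbb P[\ell''a\phi]/\tau$ satisfies $\dot h_u=a$ and $\mathcal Au=0$, so $a=0$. ∎

## B Generalization Properties

### B.1 A uniform deviation bound

**Lemma B.1.** *Let $z_1,\dots,z_n$ be independent with law $\mathbb P$. With probability at least $1-\delta/10$,*

$$\max_{t\le n}\Big\|\sum_{i\le t}(\delta_{z_i}-\mathbb P)\Big\|_{\mathcal G}\le Cn\varepsilon_n.$$

*The analogous bound holds for $\mathbb Q$, $m$ and the functions $\ell_{out}(h_\mu)$.*

*Proof.* Dudley's integral, truncated at $n^{-1/2}$, and (A) give

$$\mathbb E\sup_w\Big|\sum_{i\le t}\xi_i\phi_w(x_i)\Big|\le CA\sqrt n\log n.$$

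The same bound holds for $\operatorname{Re}h_\mu$ and $\operatorname{Im}h_\mu$ over $\mu\in\mathcal M$, since $\|\mu\|_{TV}\le2$.

Fix $(\omega,e,t)$. The real and imaginary parts of the functions in $\mathcal G$ are bounded, $C$-Lipschitz functions of $(\operatorname{Re}h_\mu,\operatorname{Im}h_\mu,\phi_w,\phi_{w'})$. Symmetrization and Maurer's inequality bound the expected supremum by $CA\sqrt n\log n$. McDiarmid's inequality adds $C\sqrt{ns}$, with failure probability $e^{-s}$.

The functions are also $C$-Lipschitz in $(\omega,e)$. A union bound over $t$ and a $1/n$-net of these parameters, with $s=C\Lambda$, finishes the proof. The outer case is identical. ∎

*Proof of Proposition 3.1.* By Lemma B.1, each empirical minimizer $\hat\mu_\omega$ has excess inner objective at most $C\varepsilon_n$. Inequality (1) and Pinsker's inequality give $\|\hat\mu_\omega-\mu^\star_\omega\|_\tau^2\le C\varepsilon_n$. By (5), the population outer values differ by at most $C\Gamma\sqrt{\varepsilon_n}$. Lemma B.1 bounds the outer sampling error by $C\varepsilon_m$. ∎

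### B.2 One step of the random walk

Assume from now on that $\tau\ge C_0\varepsilon_n$, so that $n\tau^2\ge C_0^2$. The constants $C$ below do not increase with $C_0$.

Let $\Omega_\tau\subset\mathbb C^d$ be the $c_1\tau$-neighborhood of $\Omega$. For $c_1$ small enough and $\omega\in\Omega_\tau$, Lemma A.2(b), started from a real solution, gives a solution $U_0$ for $(\omega,\mathbb P)$ with $\|\operatorname{Im}U_0\|_\infty\le\kappa/8$. Fix such an $\omega$ and set

$$\Delta_t=\sum_{j=1}^3q_j(\delta_{z_{t,j}}-\mathbb P),\qquad M_t=\mathbb P+\frac1N\sum_{s\le t}\Delta_s.$$

Then $M_N=\widetilde{\mathbb P}$ and $\|\Delta_t\|_{TV}\le1+\sum_j|q_j|\le3$. For every continuous function $k$ on $(\mathcal X\times\mathcal Y)^l$,

$$\mathbb E\int k\,d\Delta_t^{\otimes l}=0\qquad(l=1,2,3).\tag{9}$$

To see this, expand the tensor power. A term in which some index $j$ occurs exactly once has mean zero. For $l=2,3$, the remaining terms have all indices equal. Their total mean is a multiple of $\sum_jq_j^l=0$.

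Let $U_t$ denote the solution for $(\omega,M_t)$. Call $t$ *good* if

$$\|\operatorname{Im}U_t\|_\infty\le\kappa/2\quad\text{and}\quad\|M_t-\mathbb P\|_{\mathcal G}\le\tau/8.$$

The radius $\rho=c\tau^{3/2}$ of Lemma A.2(a) satisfies $N\rho\ge2$ for large $C_0$. Hence $U_{t+1}\in\mathcal T$ exists whenever $t<N$ is good. Let $T$ be the first index that is not good, or $N$ if there is none. This is a stopping time. Write $\mathbb E_t$ for expectation given the first $t$ triples.

**Lemma B.2.** *Let $(\mathbb D,f)$ be $(\mathbb P,\ell')$ or $(\mathbb Q,\ell_{out})$, and set $R_t=f(h_{U_t})\in L^2(\mathbb D)$. On $\{t<T\}$, the increment $D=R_{t+1}-R_t$ satisfies, for every $g\in L^2(\mathbb D)$,*

$$\|D\|_{\mathbb D}\le\frac{C\Gamma_{\mathbb D}}{n\sqrt\tau},\qquad\|\mathbb E_tD\|_{\mathbb D}\le\frac{C\Gamma_{\mathbb D}}{n^{3/2}},\qquad\mathbb E_t|\mathbb D[gD]|^2\le\frac{C\Gamma_{\mathbb D}^2\|g\|_{\mathbb D}^2}{n^2}.$$

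*Proof.* Apply Lemma A.2(a) at $M_t$ with $\Delta=\Delta_{t+1}$, and put $R(\zeta)=f(h_{U(\zeta)})$. By (5), $\|R'(\zeta)\|_{\mathbb D}\le C\Gamma_{\mathbb D}\tau^{-1/2}$ for $|\zeta|<\rho$. Write $D=R(1/N)-R(0)=\sum_{l\ge1}D_l$ for the Taylor expansion at zero. Cauchy's estimates give

$$\|D_l\|_{\mathbb D}\le\frac{C\Gamma_{\mathbb D}}{N\sqrt\tau}(N\rho)^{-(l-1)}.$$

Summing proves the first claim. Since $n\tau^2\ge1$, we also get

$$\sum_{l\ge2}\|D_l\|_{\mathbb D}\le\frac{C\Gamma_{\mathbb D}}{n^2\tau^2}\le\frac{C\Gamma_{\mathbb D}}n,\qquad\sum_{l\ge4}\|D_l\|_{\mathbb D}\le\frac{C\Gamma_{\mathbb D}}{n^4\tau^5}\le\frac{C\Gamma_{\mathbb D}}{n^{3/2}}.\tag{10}$$

Now expand (2) in powers of $\zeta$. The coefficient of order $l$ of $U(\zeta)$ is $\mathcal A^{-1}$ applied to a finite sum of integrals of multilinear expressions in earlier coefficients. These expressions have total order $l$ when integrated against $M_t$, and $l-1$ when integrated against $\Delta$. By induction, this coefficient is the integral against $\Delta^{\otimes l}$ of a continuous $C(W)$-valued function determined by the first $t$ triples. The term $D_l$ has the same form, with values in $L^2(\mathbb D)$. Thus (9) gives $\mathbb E_tD_l=0$ for $l\le3$, and (10) proves the second claim.

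For the third claim, $u=U'(0)$ solves $\mathcal Au=-\Delta[\ell'(h_{U_t})\phi]$. Let $u'$ solve $\mathcal Au'=\mathbb D[gf'(h_{U_t})\phi]$. The function $u'$ is determined by the first $t$ triples. By (5) and (6), $\|\dot h_{u'}\|_{\mathbb P}\le C\Gamma_{\mathbb D}\|g\|_{\mathbb D}$. The symmetry in (6) gives

$$N\,\mathbb D[gD_1]=\dot\mu_u[\mathcal Au']=\dot\mu_{u'}[\mathcal Au]=-\Delta[\ell'(h_{U_t})\dot h_{u'}].$$

The last expression has conditional second moment at most $C\|\dot h_{u'}\|_{\mathbb P}^2$. The first bound in (10) controls the remaining terms. ∎

### B.3 Proof of Theorem 4.1

**Martingale concentration.** Fix $\omega\in\Omega_\tau$, and let $S=\sum_{t<T}(R_{t+1}-\mathbb E_tR_{t+1})$. By Lemma B.2,

$$\|R_T-R_0-S\|_{\mathbb D}\le C\Gamma_{\mathbb D}/\sqrt n.\tag{11}$$

Apply Freedman's inequality to the real and imaginary parts of the stopped martingale. For each fixed $g$, with probability at least $1-4e^{-s}$,

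$$|\mathbb D[gS]|\le C\Gamma_{\mathbb D}\|g\|_{\mathbb D}\left(\sqrt{\frac sn}+\frac s{n\sqrt\tau}\right).\tag{12}$$

We use these bounds at every point of a $1/n$-net of $\Omega_\tau$. The net has logarithmic cardinality at most $Cd\log n$. Including a term $C\Lambda$ in $s$ therefore makes the total failure probability of the martingale bounds below at most $\delta/3$.

**Completing the walk.** Take $(\mathbb D,f)=(\mathbb P,\ell')$. Pinelis' inequality gives $\|S\|_{\mathbb P}\le C\sqrt{\Lambda/(n\tau)}$.

Let $J\ge0$ be the smallest integer with $2^{-J}\le\sqrt\tau$. Chain each $\phi_w$ through $2^{-j}$-nets in $L^2(\mathbb P)$ for $j\le J$, starting from $\{0\}$. At level $j$, there are at most $\exp(2A^24^j)$ links, each of norm at most $3\cdot2^{-j}$. Apply (12) to them with $s=2A^24^j+C\Lambda$. Bound the remainder by $2^{-J}\|S\|_{\mathbb P}$. This yields

$$\|\mathbb P[S\phi]\|_\infty\le C\left(\frac{AJ}{\sqrt n}+\sqrt{\frac\Lambda n}+\frac{A^2}{n\tau}+\frac\Lambda{n\sqrt\tau}\right)\le C\varepsilon_n,$$

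where we used $J\le C\log n$ and $\tau\ge\varepsilon_n$.

Lemma B.1, applied to each of the three subsamples, gives $\max_t\|M_t-\mathbb P\|_{\mathcal G}\le C\varepsilon_n$. Subtracting equation (2) at times $T$ and $0$ gives

$$\tau(U_T-U_0)=-(M_T-\mathbb P)[\ell'(h_{U_T})\phi]-\mathbb P[(R_T-R_0)\phi].$$

With (11), it follows that $\|U_T-U_0\|_\infty\le C\varepsilon_n/\tau$. For large $C_0$, we conclude that

$$\|\operatorname{Im}U_T\|_\infty\le\kappa/4,\qquad\|M_T-\mathbb P\|_{\mathcal G}\le\tau/8.$$

Thus $T$ is good, which forces $T=N$.

Lemma A.2(b) extends the solution for $\widetilde{\mathbb P}$ from the net to all of $\Omega_\tau$. Its imaginary part is at most $\kappa/4+C/(n\tau)\le\kappa/2$. By Lemmas A.1 and A.2(b), this solution is unique in $\mathcal T$ and holomorphic in $\omega$.

**Inner sampling error.** Put $\widetilde{\mathcal F}(\omega)=\mathbb Q[\ell_{out}(\tilde h_\omega)]$. Use (11) and (12) with $(\mathbb D,f)=(\mathbb Q,\ell_{out})$, $g=1$ and $s=C\Lambda$. Since $\Lambda\le n\tau$, we obtain on the net

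$$|\widetilde{\mathcal F}-\mathcal F|\le C\Gamma\sqrt{\Lambda/n}.$$

Both functions are $C\Gamma$-Lipschitz by Lemma A.2(b) and (5), so this bound extends to $\Omega_\tau$. Cauchy's estimate on discs of radius $c_1\tau/2$ gives

$$\sup_\Omega\|\nabla\widetilde{\mathcal F}-\nabla\mathcal F\|\le\frac{C\Gamma}\tau\sqrt{\Lambda/n}.$$

**Outer sampling error.** Condition on the inner sample, and let $g_\omega=\ell_{out}(\tilde h_\omega)$. Assumption (B), Lemma A.2(b) and (5) give

$$|g_\omega|\le B,\qquad\|\partial_eg_\omega\|_{\mathbb Q}\le C\Gamma,\qquad\|\partial_eg_\omega\|_\infty\le C/\sqrt\tau.$$

By Cauchy's estimates, the first two derivatives of $g_\omega(z)$ on $\Omega$ are at most $C\tau^{-2}\le Cn$. Apply Hoeffding's and Bernstein's inequalities on a $1/(nm)$-net of $\Omega$ and a $1/2$-net of the real unit sphere. With probability at least $1-\delta/3$, uniformly on $\Omega$,

$$|\widehat{\mathcal F}-\operatorname{Re}\widetilde{\mathcal F}|\le C\sqrt{\frac\Lambda m},\qquad\|\nabla\widehat{\mathcal F}-\operatorname{Re}\nabla\widetilde{\mathcal F}\|\le C\left(\Gamma\sqrt{\frac\Lambda m}+\frac\Lambda{m\sqrt\tau}\right).$$

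Since $\mathcal F$ is real on $\Omega$, the theorem follows. The total failure probability is at most $\delta/3+3\delta/10+\delta/3<\delta$. ∎

### B.4 Proof of Corollary 4.3

Since $\|\nabla\mathcal F\|\le C\Gamma$ on $\Omega_\tau$, Cauchy's estimate shows that $\nabla\mathcal F$ is $C\Gamma/\tau$-Lipschitz on $\Omega$. Choose $c$ so that this constant is at most $1/\eta$.

Put $\hat G_i=(\omega_i-\omega_{i+1})/\eta$. The projection satisfies $\langle\nabla\widehat{\mathcal F}(\omega_i),\hat G_i\rangle\ge\|\hat G_i\|^2$. Therefore

$$\mathcal F(\omega_{i+1})-\mathcal F(\omega_i)\le-\frac\eta2\|\hat G_i\|^2+\eta\mathcal E\|\hat G_i\|\le-\frac\eta4\|\hat G_i\|^2+\eta\mathcal E^2.$$

Summing over $i<t$ and using $|\mathcal F|\le B$ gives $\min_{i<t}\|\hat G_i\|^2\le4\mathcal E^2+8B/(\eta t)$. Finally, $\|G_\eta(\omega_i)-\hat G_i\|\le\mathcal E$ because the projection is nonexpansive. ∎

## C Lower Bounds

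In Sections C.1 and C.3, $p$ is odd and $x$ is uniform on $\{\pm1\}^p$ under both distributions. The outer label is $y=\operatorname{sign}(\sum_jx_j)$. It is centered, and Khintchine's inequality gives

$$\mathbb E_{\mathbb Q}[yx_j]=\chi_p:=\frac1p\mathbb E\Big|\sum_lx_l\Big|\ge(3p)^{-1/2}.$$

### C.1 Proof of Theorem 4.2(i)

We show that the network performs soft thresholding. We then use the moment-matching method of [6, 16].

Let $\gamma_0=\sqrt3/\pi-1/3$ and $s=1/(2\gamma_0p)$. Then $ps<2.3$ and $s\sqrt n<1/2$. For $\beta\in[-s,s]^p$, let the inner label be $y=3+5\xi$, where $\xi\in\{\pm1\}$ and $\mathbb E[\xi\mid x]=\langle\beta,x\rangle/5$. Take

$$\ell_{in}=\tfrac12(v-y)^2,\qquad\ell_{out}=-\omega yv,\qquad\Omega=[-1,1].$$

Then $\mathcal F(\omega)=-\omega\theta$, where $\theta=\mathbb E_{\mathbb Q}[yh^\star(x)]$.

**The inner solution.** Let $b$ be the Euclidean projection of $\beta$ onto the $\ell_1$ ball of radius $1/2$. It is obtained by soft thresholding at level $t=\|\beta-b\|_\infty$, and $t=0$ if $\|b\|_1<1/2$. Define the probability measure

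$$\mu_0(\{(1,\pm e_j)\})=2\max\{\pm b_j,0\}+\frac{1-2\|b\|_1}{2p}.$$

Since $\sigma(\pm x_j)=(1\pm x_j)/2$, we have $h_{\mu_0}=\frac12+\langle b,x\rangle$. Use $\sigma(u)=(|u|+u)/2$ and the symmetry of $x$. The first variation of the zero-temperature objective at $\mu_0$ is then

$$-w_0\left(\frac54\mathbb E|\langle\bar w,x\rangle|+\frac12\langle\beta-b,\bar w\rangle\right)+\lambda\|\bar w\|_1\ \ge\ -\left(\frac54+\frac t2-\lambda\right).$$

Equality holds on the support of $\mu_0$. By convexity, $\mu_0$ is optimal at $\tau=0$.

For $\tau>0$, compare the minimizer with $\mu_0$ and apply (1) to the zero-temperature objective:

$$\tfrac12\|h^\star-h_{\mu_0}\|_{\mathbb P}^2\le\tau\,\mathrm{KL}(\mu_0\|\pi)\le\tau\log(4p).$$

Consequently, for every $\tau\ge0$,

$$\Big|\theta-\chi_p\sum_jb_j\Big|\le\sqrt{2\tau\log(4p)}.\tag{13}$$

**Two priors.** Let $k$ be the smallest integer with $k\ge\log n$ and $k\equiv3\pmod6$. Under $H_\pm$, draw independently $\beta_j=s\cos\vartheta_j$, where $\vartheta_j$ has density $(1\pm\cos k\vartheta)/\pi$ on $[0,\pi]$. By trigonometric orthogonality, the two laws of $\beta_j$ share all moments of order less than $k$.

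Let $\psi$ denote soft thresholding at level $s/2$. Since $k$ is odd, reflection about $\pi/2$ and direct integration give

$$\mathbb E_\pm|\psi(\beta_j)|=\frac{2s}\pi\int_0^{\pi/3}\left(\cos\vartheta-\tfrac12\right)d\vartheta=\gamma_0s=\frac1{2p},$$

$$\mathbb E_\pm\psi(\beta_j)=\pm\frac{2s}\pi\int_0^{\pi/3}\left(\cos\vartheta-\tfrac12\right)\cos k\vartheta\,d\vartheta=\pm\frac{\sqrt3\,s}{\pi(k^2-1)}.$$

Changing the threshold moves all absolute coordinates in the same direction. Hence

$$\|b-\psi(\beta)\|_1\le\big|\|\psi(\beta)\|_1-\tfrac12\big|.$$

By Chebyshev's inequality, $\pm\sum_jb_j\ge c/k^2-C/\sqrt p$ with probability at least $0.95$ under $H_\pm$. Choose the constant in the restriction on $\tau$ small enough. Then (13) gives, on the same event and for large $n$,

$$\pm\theta\ge c\,n^{-1/4}\log^{-2}n.\tag{14}$$

**Indistinguishability.** An observation is equivalent to $(\xi,u)$, where $u=\xi x$. The sign $\xi$ is uniform and independent of $u$. The density of $u$ with respect to the uniform law is $f_\beta=1+\langle\beta,u\rangle/5\ge1/2$.

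Compare it with the product density $g_\beta=\prod_j(1+\beta_ju_j/5)$. Put $v=\|\beta\|_2^2/25\le s/10$. Parseval's identity gives

$$\chi^2(g_\beta\|f_\beta)\le2(e^v-1-v)\le s^2/50.$$

By Pinsker's inequality, the corresponding laws of $n$ observations are at total variation distance at most $s\sqrt n/10\le0.05$, with distance normalized to $[0,1]$.

In the product model, the $p$ coordinates are independent under either prior. For one coordinate, moment matching and Parseval's identity bound the squared $L^2$ distance between the two mixture densities by

$$4\sum_{l\ge k}\binom nl(s/5)^{2l}\le5\cdot100^{-k}.$$

The two product mixtures are therefore at total variation distance at most $3p\cdot10^{-k}=o(1)$. The original mixtures are thus at distance at most $0.11$ for large $n$.

Every test between $H_+$ and $H_-$ has average error at least $0.44$. On the event (14), a uniform value error smaller than $|\theta|$ identifies the hypothesis. So does an output with excess value smaller than $|\theta|$. Each procedure therefore suffers the stated error with average probability at least $0.44-0.05>1/3$, and hence for some $\beta$. ∎

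### C.2 Proof of Theorem 4.2(ii)

Take $W=\{0,1\}$, $\phi_w\equiv w$, a uniform prior and $V=0$. Let $y\in\{\pm1\}$ have mean $\bar y$, and let $\ell_{in}=\frac12(v-\omega-y)^2$. Then $h^\star_\omega=H(\omega+\bar y)$, where $H$ is the inverse of $h\mapsto h+\tau\log\frac h{1-h}$. Differentiation gives

$$H'=\frac{H(1-H)}{H(1-H)+\tau},\qquad H''=\frac{\tau(1-2H)H'}{(H(1-H)+\tau)^2}.$$

Thus $H'$ increases on $(-\infty,1/2]$. Let $u_0=H^{-1}(\tau)\in[-1,0]$. If $|u-u_0|\le\tau/2$, then $H(u)\in[\tau/2,2\tau]$, so $H'(u)\ge c$ and $H''(u)\ge c/\tau$.

Set

$$\ell_{out}=v-H'(u_0)\omega,\qquad\Omega=[-2,1/4],\qquad\bar y=\pm\Delta,\qquad\Delta=\tfrac14\min\{\tau,n^{-1/2}\}.$$

The derivative $\mathcal F'(\omega)=H'(\omega+\bar y)-H'(u_0)$ vanishes at $u_0-\bar y$. Its magnitude is at least $c\Delta/\tau$ at distance $\Delta$ or more from that point. No output can therefore have a smaller derivative under both hypotheses. At $\omega=u_0$, the two derivatives differ by at least $c\Delta/\tau$, and the two values differ by at least $c\Delta$.

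The Kullback–Leibler divergence between the two samples is at most $3n\Delta^2\le3/16$. By Pinsker's inequality, every test has average error greater than $1/3$. All three claims follow. ∎

### C.3 Proof of Proposition 3.2

Let $p$ be the smallest odd integer with $p\ge K/\tau$, where $K$ is a large absolute constant. Take neurons $\phi_0=0$ and $\phi_j=x_j$, with prior masses $1/2$ and $1/(2p)$, and $V=0$. Let the inner label be $y=h_\pi(x)+\xi$, where $\xi$ is an independent random sign. Use $\ell_{in}=\frac12(v-y)^2$ and $\ell_{out}=yv$. Then $\mu^\star=\pi$.

Let $\hat\mu$ be the empirical minimizer, and define

$$b_j=\hat\mu_j-\frac1{2p},\qquad S=\sum_{j=1}^pb_j,\qquad g=\frac1n\sum_i\xi_ix_i,\qquad\widehat\Sigma=\frac1n\sum_ix_ix_i^\top.$$

Equation (2) gives $U_0=0$. For the other coordinates, it gives

$$\tau U=g-\widehat\Sigma b,\qquad\hat\mu_j=\frac{e^{U_j}}{p(1+E)},\qquad E=\frac1p\sum_{j=1}^pe^{U_j}.\tag{15}$$

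The coordinates of $g$ are independent averages of signs. Standard concentration [24] shows that, with probability tending to one,

$$\|g\|_\infty+\max_{j,l}|(\widehat\Sigma-I)_{jl}|=o(\tau),\qquad\|\widehat\Sigma-I\|_{\rm op}\le C\sqrt{p/n},$$

$$\frac p{2n}\le\|g\|_2^2\le\frac{2p}n,\qquad\Big|\frac1p\sum_jg_j\Big|\le\frac{\log n}{\sqrt{np}}.$$

Since $\|b\|_1\le2$, we have $\tau U_j+b_j=o(\tau)$ uniformly in $j$. The bound $b_j\ge-1/(2p)$ gives $U_j\le1$. Then $b_j\le3/p$, which gives $U_j\ge-1$.

It now follows from (15) that $\|b\|_2\le C\|U\|_2/p\le C\tau\|U\|_2/K$. For $K$ large enough, this implies

$$\tfrac12\|g\|_2\le\tau\|U\|_2\le2\|g\|_2.$$

Average the first equation in (15) over $j$. Using $\gamma>1/3$,

$$\frac1p\sum_jU_j=-\frac S{p\tau}+O\left(\frac{\log n}{\sqrt{n\tau}}+\frac1{n\tau^{3/2}}\right)=-\frac S{p\tau}+o\left(\frac1{n\tau^2}\right).$$

Since $e^u\ge1+u+u^2/3$ on $[-1,1]$, we obtain

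$$E-1\ge-\frac S{p\tau}+\frac c{n\tau^2}.$$

Equation (15) also gives $E-1=2(1+E)S$, and $E\le3$. Hence $S\ge c/(n\tau^2)$.

The population outer value of $\hat\mu$ therefore exceeds $\mathcal F$ by

$$\chi_pS\ge\frac c{n\tau^{3/2}}=c\,n^{-1+3\gamma/2}.$$

The outer sampling error is $O(\log n/\sqrt n)$ with probability tending to one, which is of smaller order. ∎
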